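# A FOUR-POINT PROOF OF THE LOCAL BAHADUR REPRESENTATION FOR QUANTILE SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

Portnoy (1997) gave Bahadur representations for the level and slope of a quantile smoothing spline on a linear segment. We give a short proof, for any smoothing parameter, in the same setting: equally spaced design, i.i.d. errors with a smooth positive density and a twice continuously differentiable regression function. The score is evaluated at four points around the proposed approximation, and its monotonicity then confines the estimator to a small square. Neither chaining nor a preliminary rate is needed. The theorem is proved in corrected form: we retain a Taylor remainder, restore a scale factor in the slope remainder and require segments to be short relative to the curvature. A statement about all segments at once also requires at least a constant times $\log n$ observations per segment. For smoothing parameters of order $n^{1/5}$, the same tools improve Portnoy's uniform rate from $n^{-4/45}(\log n)^{1/2}$ to $n^{-2/5}(\log n)^{2/3}$.

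*AMS subject classifications.* 62G05, 62G20.

*Key words and phrases.* Conditional quantiles, Bahadur representation, total variation penalty, uniform convergence.

## 1. Introduction.

The regression quantiles of Koenker and Bassett (1978) estimate a conditional quantile by a linear function. When linearity is in doubt, one may keep their measure of fit and charge for changes of slope. For $0<\tau<1$, let $\rho_\tau(u)=u\psi_\tau(u)$, where $\psi_\tau(u)=\tau-\mathbf 1(u<0)$. The quantile smoothing spline of Koenker, Ng and Portnoy (1994) minimizes

$$\sum_{i=1}^n\rho_\tau(Y_i-g(x_i))+\lambda V(g'),\tag{1.1}$$

where $V$ denotes total variation. A minimizer may be taken continuous and piecewise linear, with breakpoints among $x_2,\dots,x_{n-1}$, and $\hat g$ will denote any such minimizer. The model is

$$Y_i=g_0(x_i)+U_i,\qquad x_i=i/n,\qquad i=1,\dots,n,\tag{1.2}$$

where the $U_i$ are independent with distribution $F$ and density $f$. The target is $g_\tau=g_0+F^{-1}(\tau)$.

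Global risk bounds for such estimators are given by Madrid Padilla and Chatterjee (2022). Uniform Bahadur representations are available when the knots are prescribed [see Cattaneo, Feng and Shigida (2024)], and Ghoshal and Chatterjee (2026) obtain pointwise bounds for the penalty $V(g)$. For (1.1), the basic local result is Theorem 2.1 of Portnoy (1997), which represents the level and slope of $\hat g$ on an entire, random, linear segment. Its proof follows Portnoy (1991). The score is approximated uniformly over a neighborhood by chaining, and an argument of Jurečková (1977) shows that the estimator lies in that neighborhood.

Both steps can be omitted. The score is a monotone map of the plane, so its value at one point confines the estimator to a half-plane. We use four points surrounding the proposed approximation, and the four half-planes meet in a set of the size of the remainder. Moreover, the approximation takes only polynomially many values. Bernstein's inequality and a union bound therefore control the score at the four points, and nothing has to be interpolated between points.

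These ideas have precedents. Bahadur (1966) combined Bernstein's inequality with interpolation on a grid, and Ghosh (1971) used monotonicity to avoid uniform approximation for a single sample quantile. Pollard (1991) and Hjort and Pollard (1993) avoid a preliminary rate by centering a convexity argument at the linear approximation, and Niemiro (1992) obtains Bahadur remainders for convex criteria. Those convexity arguments pass through a uniform approximation, which the four points replace. Our use of finitely many possible centers resembles Le Cam's discretization device [van der Vaart (1998), Section 5.7]. The union bound over possible segments is Portnoy's. The dual variables used below are standard for total variation penalties; see Mammen and van de Geer (1997) and Kim, Koh, Boyd and Gorinevsky (2009).

The 1997 theorem is not correct exactly as printed. It omits a Taylor remainder, and its lower bound on segment size is too weak for a statement about all segments simultaneously. We give a counterexample on each point. We also include in the slope remainder a scale factor that the original argument requires but the printed formula omits.

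Section 2 proves the representation and compares it with the printed one. Section 3 proves a bound on segment length, used in Section 2 to allow arbitrary $\lambda$, and deduces uniform convergence.

## 2. Asymptotic representations.

We assume (1.2) and Portnoy's two conditions.

**F.** The density $f$ is strictly positive, and $f$ and $f'$ are bounded.

**G.** The function $g_0$ has a continuous second derivative on $[0,1]$.

Let $M=\sup|g_0''|$, and let $\omega$ be the modulus of continuity of $g_0''$. Put $e_i=U_i-F^{-1}(\tau)$ and $f_\tau=f(F^{-1}(\tau))$. Unless stated otherwise, the positive constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $\tau$ and $F$.

A *block* is a set $J=\{a,\dots,b\}$ of consecutive indices. Write $m=b-a+1$, $h=m/n$ and $\bar x=(x_a+x_b)/2$. The *knots* of $\hat g$ are $1$, $n$ and the indices of its breakpoints. A *segment* is a block whose ends are consecutive knots. On a segment, write

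$$\hat g(x)=\hat\alpha+\hat\beta(x-\bar x),\qquad \alpha=g_\tau(\bar x),\qquad \beta=g_\tau'(\bar x).$$

Let $\sigma_k$ be the sign of the change of slope at $x_k$, with $\sigma_1=\sigma_n=0$, and put $\sigma_J=\sigma_a-\sigma_b$. Thus $\sigma_J=0$ exactly when the slopes before, on and after $J$ are monotone, or there are no breakpoints. Otherwise we call $J$ *nonmonotone*.

Finally, for a block $J$ and a number $L\ge1$, set

$$\varepsilon=(L/m)^{1/2}+Mh^2,\qquad R=\varepsilon^{3/2}+h^2\omega(h).\tag{2.1}$$

**THEOREM 2.1.** *Assume* F *and* G, *and let $\lambda\ge0$ be arbitrary.*

(i) *Almost surely, every segment satisfies*

$$\Big|\sum_{i\in J}\psi_\tau(Y_i-\hat g(x_i))\Big|\le4,\qquad \Big|\sum_{i\in J}(x_i-\bar x)\psi_\tau(Y_i-\hat g(x_i))-\lambda\sigma_J\Big|\le 2h.\tag{2.2}$$

(ii) *Fix a block $J$ with $m\ge2$ and a number $L\ge1$ such that $\varepsilon\le c$. Outside an event of probability at most $Cm^3e^{-L}$, if $J$ is a segment, then*

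$$\hat\alpha-\alpha=\frac1{mf_\tau}\sum_{i\in J}\psi_\tau(e_i)+\frac{m^2}{24n^2}g_0''(\bar x)+O(R),\tag{2.3}$$

$$\hat\beta-\beta=\frac{12n^2}{m^3f_\tau}\Big\{\sum_{i\in J}(x_i-\bar x)\psi_\tau(e_i)-\lambda\sigma_J\Big\}+O\Big(\frac nmR\Big).\tag{2.4}$$

(iii) *With $L=6\log n$, these representations hold simultaneously for all segments with $\varepsilon\le c$, with probability at least $1-C/n$. With $L=6\log m$ and any $m_0\ge2$, they hold for the segments that contain a prescribed index and have $m\ge m_0$ and $\varepsilon\le c$, with probability at least $1-C/m_0$.*

In both cases of (iii), $R=O((\log n/m)^{3/4})+o(h^2)$ as $h\to0$. If $g_0''$ is Lipschitz and $m$ is at most of order $n^{4/5}(\log n)^{1/5}$, then all of $R$ is at most of order $(\log n/m)^{3/4}$. At a prescribed index, the theorem applies whenever $m\to\infty$ and $m/n\to0$ in probability.

**PROOF.** (i) Put $\Lambda=n\lambda$. The values $\theta_i=\hat g(x_i)$ minimize the convex function

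$$\sum_{i=1}^n\rho_\tau(Y_i-\theta_i)+\Lambda\sum_{k=2}^{n-1}|\theta_{k+1}-2\theta_k+\theta_{k-1}|.$$

Since zero is a subgradient there, we have

$$s_i=H_{i+1}-2H_i+H_{i-1},\qquad |H_k|\le\Lambda,\qquad H_k=\Lambda\sigma_k\ \text{ at knots},\tag{2.5}$$

for some numbers $H_0,\dots,H_{n+1}$ with $H_0=H_{n+1}=0$. Here $s_i\in[\tau-1,\tau]$, and $s_i=\psi_\tau(Y_i-\hat g(x_i))$ unless the residual is zero.

Let $P_k=H_{k+1}-H_k=s_1+\dots+s_k$. At a breakpoint $H$ has an extremum, so zero lies between $P_{k-1}$ and $P_k$, which differ by at most 1. Also $P_0=P_n=0$. Hence

$$|P_{k-1}|\le1\quad\text{and}\quad|P_k|\le1\qquad\text{at every knot }k.\tag{2.6}$$

On a segment, summation by parts gives

$$\sum_{i\in J}s_i=P_b-P_{a-1},\qquad \sum_{i\in J}(x_i-\bar x)s_i=\frac{m-1}{2n}(P_{a-1}+P_b)+\lambda\sigma_J.$$

Almost surely no three data points are collinear, so at most two residuals in $J$ vanish. This proves (2.2).

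(ii) *The score and the candidate.* Let $\|\cdot\|$ be the maximum norm on $\mathbf R^2$. Put $\nu^2=(m^2-1)/(12n^2)$ and $z_i=(1,(x_i-\bar x)/\nu)'$. Then $\nu\ge h/4$, $\|z_i\|\le2$ and $m^{-1}\sum_Jz_iz_i'$ is the identity matrix. Let $r_i=g_\tau(x_i)-\alpha-\beta(x_i-\bar x)$, so that $|r_i|\le\varepsilon$ on $J$. Define

$$S(\delta)=\frac1m\sum_{i\in J}z_i\psi_\tau(e_i+r_i-z_i'\delta).$$

Because $\psi_\tau$ is nondecreasing,

$$(S(\delta)-S(\tilde\delta))'(\delta-\tilde\delta)\le0\qquad\text{for all }\delta,\tilde\delta.\tag{2.7}$$

Suppose that $J$ is a segment. Put $\hat\delta=(\hat\alpha-\alpha,\nu(\hat\beta-\beta))'$ and $\mu=(0,\lambda\sigma_J/(m\nu))'$. Then (2.2) gives

$$\|S(\hat\delta)-\mu\|\le8/m\le8\varepsilon^2.\tag{2.8}$$

The candidate approximation to $\hat\delta$ is

$$\delta^*=\frac{W-\mu}{f_\tau}+B,\qquad W=\frac1m\sum_{i\in J}z_i\psi_\tau(e_i),\qquad B=\frac1m\sum_{i\in J}z_ir_i.$$

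We use Bernstein's inequality in the following form [Boucheron, Lugosi and Massart (2013), Section 2.8]: if the $X_i$ are independent and centered, $|X_i|\le K$ and $\sum EX_i^2\le s^2$, then $|\sum X_i|\le s(2L)^{1/2}+KL$ except with probability $2e^{-L}$. Taking $c\le1$, this gives $\|W\|\le C\varepsilon$. If $\sigma_J=0$, then $\mu=0$. Otherwise Proposition 3.1 below, whose proof uses only (2.5) and (2.6) from this section, gives $\|\mu\|\le8n\lambda/m^2\le C\varepsilon$. Thus, outside an event of probability $Cm^2e^{-L}$,

$$\|\delta^*\|\le C_1\varepsilon.\tag{2.9}$$

*The score at one point.* Fix a nonrandom $\delta$ with $\|\delta\|\le(C_1+1)\varepsilon$, and put $d_i=z_i'\delta-r_i=O(\varepsilon)$. The variables $\psi_\tau(e_i-d_i)-\psi_\tau(e_i)$ are independent and bounded by 1. By condition F, they have means $-f_\tau d_i+O(\varepsilon^2)$ and second moments $O(\varepsilon)$. Since $L/m\le\varepsilon^2$, Bernstein's inequality gives, except with probability $4e^{-L}$,

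$$\|S(\delta)-W+f_\tau(\delta-B)\|\le C\{\varepsilon^2+(\varepsilon L/m)^{1/2}+L/m\}\le C_2\varepsilon^{3/2}.\tag{2.10}$$

*The four points.* Let $\gamma=4(C_2+8)\varepsilon^{3/2}/f_\tau$, and choose $c$ so small that $\gamma\le\varepsilon$. Consider the points

$$\delta^*+\gamma v,\qquad v\in\{(\pm1,0)',(0,\pm1)'\}.$$

The vector $W$ is determined by the two integers $\sum_J\mathbf 1(e_i<0)$ and $\sum_J(i-a)\mathbf 1(e_i<0)$, so it has at most $m^3$ possible values. The vector $\mu$ has at most five. The four points therefore belong to a nonrandom list of at most $20m^3$ points. Apply (2.10) to every member of the list whose norm is at most $(C_1+1)\varepsilon$. By (2.9), outside an event of probability $Cm^3e^{-L}$, it holds at all four points.

At these points $W-f_\tau(\delta-B)=\mu-f_\tau\gamma v$. Together with (2.8), this gives

$$S(\hat\delta)-S(\delta^*+\gamma v)=f_\tau\gamma(v+\xi_v),\qquad\|\xi_v\|\le\tfrac14.$$

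Put $y=\hat\delta-\delta^*$, and choose $v$ with $v'y=\|y\|$. By (2.7),

$$0\ge(v+\xi_v)'(y-\gamma v)\ge\|y\|-\gamma-\tfrac12(\|y\|+\gamma).$$

Hence

$$\|\hat\delta-\delta^*\|\le3\gamma=O(\varepsilon^{3/2}).\tag{2.11}$$

It remains to read off the coordinates. Taylor's formula gives $r_i=\frac12g_0''(\bar x)(x_i-\bar x)^2+O(h^2\omega(h))$. By the symmetry of the design about $\bar x$,

$$B=(\tfrac12g_0''(\bar x)\nu^2,\,0)'+O(h^2\omega(h)).$$

Replacing $\nu^2$ by $h^2/12$ causes a relative error $O(m^{-2})$ in terms of size $O(\varepsilon)$, which is absorbed in $R$. The first coordinate of (2.11) is now (2.3). The second, divided by $\nu$, is (2.4).

(iii) There are at most $n^2$ blocks, and at most $m$ blocks of size $m$ contain a given index. The exceptional probabilities in (ii) therefore add up to at most $Cn^5n^{-6}$ in the first case and $C\sum_{m\ge m_0}m^{-2}$ in the second. □

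**REMARKS.** These compare Theorem 2.1 with the printed theorem. The prefix P marks equation numbers in Portnoy (1997).

(i) The printed $U_i+F^{-1}(\tau)$ should be $U_i-F^{-1}(\tau)$, and the two cases defining the nonmonotonicity indicator $I^*$ in (P2.3) are interchanged. With $I^*=\mathbf 1(\sigma_J\ne0)$, (2.2) implies (P2.4) and (P2.5). Formula (2.4) identifies the penalty term that (P2.8) only bounds. The factor $\log n$ in the stochastic remainder improves to $(\log n)^{3/4}$.

(ii) The slope remainder in (P2.8) is printed as $m^{-3/4}\log n$, without the factor $n/m$ that converts fitted values to slopes. That factor is present in (P2.12), and solving (P2.15) for the slope gives only $(n/m)^2m^{-3/4}\log n$. We regard the omission as a slip and do not prove the bound without the factor.

(iii) The Taylor remainder appears in (P2.14) but not in (P2.7), and it cannot be dropped in general. Take $g_0(x)=(x-\frac12)^4$ and $\lambda=n$. Since $|P_k|\le k$, we have $|H_k|<n^2=\Lambda$. So there are no breakpoints, and $\hat g$ is a linear regression quantile. It converges in probability to the population line, which by symmetry is horizontal. Its height $t$ solves $\int_0^1F(t-g_0(x))\,dx=\tau$, so $t>F^{-1}(\tau)$. Thus $\hat\alpha-\alpha$ has a positive limit, whereas the right side of (P2.7) tends to zero.

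(iv) The printed lower bound is $m/(\log n)^{1/2}\to\infty$. By part (iii), this is more than enough at a prescribed index. It is not enough for all segments at once. Take standard Cauchy errors, $g_0=0$, $\tau=\frac12$, $k=\lceil(\log n)^{2/3}\rceil$ and $\Lambda=k^2/9$. A run of $2k$ negative errors followed by $2k$ errors above $(\log n)^2$ has probability $n^{-o(1)}$, so one occurs with probability tending to 1.

The residuals cannot all have the same strict sign on either half of the run, since (2.5) would then give $|H_{j+k}-2H_j+H_{j-k}|=k^2/2>4\Lambda$ for some $j$. So $\hat g$ is negative somewhere on the first half and exceeds $(\log n)^2$ somewhere on the second. The steepest segment therefore has $|\hat\beta|\ge n(\log n)^2/(4k)$. It is nonmonotone or is the only segment, so (2.2) gives $m\ge ck$, and the printed lower bound holds. But the right side of (P2.8) is $O_p(nk^{-1}\log n)$, even with the factor $n/m$ restored.

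## 3. Length of segments and uniform convergence.

We now prove the bound used in (2.9). For $\lambda$ of order $n^{1/5}$ and $L=6\log n$, it says that nonmonotone segments contain at least a constant times $n^{4/5}(\log n)^{-1/3}$ observations, which is Proposition 3.1 of Portnoy (1997).

**PROPOSITION 3.1.** *Assume* F *and* G. *Fix $\lambda\ge0$, $L\ge1$ and a block $J$ with $m\ge2$. Outside an event of probability at most $Cm^2e^{-L}$, if $J$ is a nonmonotone segment, then*

$$n\lambda/m^2\le C\varepsilon.\tag{3.1}$$

**PROOF.** The empirical distribution function $F_k$ of $k$ errors satisfies $P(\sup|F_k-F|>t)\le2e^{-2kt^2}$ [Massart (1990)]. Let $J^+$ be the set of indices within $4m$ of $J$, so that $|J^+|\le9m$. Let $N=3(mL)^{1/2}$, and note that $N+1\le4m\varepsilon$. Apply the inequality to every block $K\subset J^+$ with $t=N/|K|$. With

$$p(x)=\tau-F(\hat g(x)-g_0(x)),$$

we obtain, outside an event of the stated probability,

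$$|K|\min_{i\in K}p(x_i)-N\le\sum_{i\in K}s_i\le|K|\max_{i\in K}p(x_i)+N.\tag{3.2}$$

Indeed, $\tau-\mathbf 1(U_i\le u_+)\le s_i\le\tau-\mathbf 1(U_i<u_-)$, where $u_-$ and $u_+$ are the least and greatest values of $\hat g(x_i)-g_0(x_i)$ on $K$.

We may reverse the order of the observations, and we may change their signs while replacing $\tau$ by $1-\tau$. So assume that $\sigma_b=-1$ and $\sigma_a\ge0$. Let $b'$ be the first knot after $b$ with $\sigma_{b'}\ge0$, and put $b''=\min(b',b+4m)$. Then $\hat g$ is concave on $[x_a,x_{b'}]$. Put $\kappa=\Lambda/m^2$, and suppose that $\kappa>A\varepsilon$ for a large constant $A$.

Since $\sum_{k=a}^{b-1}P_k=H_b-H_a\le-\Lambda$, some $t$ with $a\le t<b$ has $P_t\le-m\kappa$. By (2.6),

$$\sum_{i=a}^ts_i\le1-m\kappa,\qquad\sum_{i=t+1}^bs_i\ge m\kappa-1.$$

By (3.2), there are $i<j$ in $J$ with $p(x_i)<0$ and $p(x_j)\ge\kappa-4\varepsilon$.

Replacing $g_0$ by its tangent at $\bar x$ changes $p$ by at most $C\varepsilon$ on $[x_a,x_{b''}]$, and turns it into a decreasing function of a concave function. Hence

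$$p(x_j)\le\max\{p(x_i),p(x_k)\}+C\varepsilon,\qquad b\le k\le b''.$$

For $A$ large, this forces $p(x_k)\ge\kappa/2$ for these $k$. So (3.2) gives

$$P_l-P_k\ge(l-k)\kappa/2-N,\qquad b\le k\le l\le b''.\tag{3.3}$$

If $b''=b'$, take $l=b'$ in (3.3). By (2.6), $P_k\le N+1$, and summing over $b\le k<b'$ gives

$$\Lambda\le H_{b'}-H_b\le4m(N+1).$$

Otherwise take $k=b$ and sum over $b\le l<b+4m$ to get

$$2\Lambda\ge H_{b+4m}-H_b\ge\kappa m(4m-1)-4m(N+1)\ge3\Lambda-4m(N+1).$$

In both cases $\Lambda\le4m(N+1)\le16m^2\varepsilon$, a contradiction when $A\ge16$. □

This completes the proof of Theorem 2.1. The proposition also yields uniform convergence, without any lower bound on the length of monotone segments. The last step below is a familiar use of convexity; compare Dümbgen, Freitag and Jongbloed (2004).

**THEOREM 3.1.** *Assume* F *and* G. *If $n\lambda_n/(\log n)^2\to\infty$ and $\lambda_n$ is at most of order $n^{1/5}(\log n)^{4/5}$, then*

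$$\sup_{0\le x\le1}|\hat g(x)-g_\tau(x)|=O_p\bigg(\Big\{\frac{(\log n)^2}{n\lambda_n}\Big\}^{1/3}\bigg).$$

**REMARK.** For $\lambda_n\asymp n^{1/5}$ the rate is $n^{-2/5}(\log n)^{2/3}$, compared with $n^{-4/45}(\log n)^{1/2}$ in Theorem 3.1 of Portnoy (1997). For $\lambda_n\asymp n^{1/5}(\log n)^{4/5}$ it is $(\log n/n)^{2/5}$, the rate given there for splines on a prescribed grid.

**PROOF OF THEOREM 3.1.** Constants may now depend also on $M$ and the bound on $\lambda_n$. Take $L=6\log n$. With probability tending to 1, (3.1) holds for all nonmonotone segments and (3.2) holds for all blocks $J$. Put $\eta=(L^2/\Lambda)^{1/3}$ and $w_0=(\Lambda^2/L)^{1/3}$. Then

$$\Lambda/w_0^2=(L/w_0)^{1/2}=\eta\to0,\qquad(w_0/n)^2=O(\eta).$$

If a nonmonotone segment has $m=tw_0$ with $t\le1$, then (3.1) gives $t^{-2}\le Ct^{-1/2}$, so $t\ge c$. We can therefore fix an integer $w\asymp w_0$ such that every nonmonotone segment has $x_b-x_a>4u$, where $u=3w/n$.

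Any interval of length $u$ in $[0,1]$ contains design points $x_{k+1},\dots,x_{k+2w}$, and

$$\Big|\sum_{j=k}^{k+w-1}(P_{j+w}-P_j)\Big|=|H_{k+2w}-2H_{k+w}+H_k|\le4\Lambda.$$

So one of the block sums $P_{j+w}-P_j$ is at most $4\Lambda/w$, and one is at least $-4\Lambda/w$. By (3.2) with $m=w$ and the continuity of $p$, the interval contains a point $y$ with $|p(y)|\le C\eta$. Since $f_\tau>0$ and $\eta\to0$, for large $n$ this implies

$$|\hat g(y)-g_\tau(y)|\le C\eta.\tag{3.4}$$

Given $x\in[3u,1-u]$, choose points $y_1,y_2,y_3$ satisfying (3.4) in the first, third and fourth quarters of $[x-3u,x+u]$. Let $D$ be $\hat g$ minus the tangent to $g_\tau$ at $x$. Then $D(y_j)=O(\eta)$, because $u^2=O(\eta)$. Breakpoints of opposite signs have a nonmonotone segment between them, so $D$ is convex or concave on this interval. In the convex case, since $0\le x-y_2\le y_2-y_1$,

$$D(y_2)-|D(y_2)-D(y_1)|\le D(x)\le\max\{D(y_2),D(y_3)\}.$$

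The concave case is symmetric. Thus $\hat g(x)-g_\tau(x)=D(x)=O(\eta)$, uniformly in $x$.

Finally, the first and last segments are nonmonotone unless they coincide. So $\hat g$ is linear on $[0,4u]$ and on $[1-4u,1]$. For $x$ in either interval, linear extrapolation of $D$ from points satisfying (3.4) in the first and third quarters gives the same bound. □
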